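# The oracle complexity of bilevel variational inequalities of Hartman–Stampacchia and Minty type with a strongly monotone upper level

Claude

*Autonomous unpublished manuscript*

**Abstract** The upper level of a bilevel variational inequality can be written in Hartman–Stampacchia form or in Minty form. We show that these equivalent problems have very different complexities. The feasible set is compact and convex, the upper level mapping is Lipschitz and strongly monotone with condition number $\kappa$, and the lower level mapping is Lipschitz and pseudomonotone with respect to its solution set. Lower level accuracy is always measured by the Hartman–Stampacchia residual. For each fixed $\kappa$, and up to logarithmic factors, the dimension-free number of evaluations needed to reach residuals at most $\varepsilon$ is $\varepsilon^{-\pi/\arcsin(1/\kappa)}$ for the Hartman–Stampacchia type and $\varepsilon^{-2}$ for the Minty type. The upper bounds are deterministic and the lower bounds hold for randomized algorithms. The main tool is a sharp estimate for the solutions of a strongly monotone variational inequality on nested convex sets. It also gives the optimal quasi-orthogonality exponent for Galerkin approximations of strongly monotone Lipschitz equations.

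**Keywords** Bilevel variational inequality · Hartman–Stampacchia type · Minty type · Oracle complexity · Condition number · Quasi-orthogonality

## 1 Introduction

Let $K\subseteq R^n$ be nonempty, compact and convex, and let $G:K\to R^n$ be continuous. The variational inequality of Hartman and Stampacchia [10] asks for $x\in K$ such that

$$\langle G(x),y-x\rangle\ge 0,\quad\forall y\in K,\tag{1.1}$$

and that of Minty [12] asks for $x\in K$ such that

$$\langle G(y),x-y\rangle\le 0,\quad\forall y\in K.\tag{1.2}$$

Write $S_{HS}$ and $S_M$ for the solution sets. The first is nonempty, and the second is a closed convex subset of the first. They coincide if $G$ is pseudomonotone. The equality $S_{HS}=S_M$ is itself called *pseudomonotonicity with respect to the solution set*, and it is a standard hypothesis for projection methods with one or two levels [8,16]. When it holds, we denote the common set by $S$.

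In a bilevel problem, a second mapping $F$ selects a point of $S$; see Moudafi [13] and Anh, Kim and Muu [2]. Chen, Wan and Zou [6] distinguished two types of such problems in the setting of invex equilibria. For variational inequalities, the *Hartman–Stampacchia type* is to find $x\in S$ such that

$$\langle F(x),y-x\rangle\ge0,\quad\forall y\in S,\tag{1.3}$$

and the *Minty type* is to find $x\in S$ such that

$$\langle F(y),x-y\rangle\le0,\quad\forall y\in S.\tag{1.4}$$

They gave conditions under which the two types are equivalent and solvable. We ask how much work each type requires.

For monotone Lipschitz mappings at both levels, Samadi and Yousefian [15] obtained a lower level gap $O(k^{-s})$ and an upper level Minty gap $O(k^{s-1})$ after $k$ steps, where $0<s<1$. Boţ et al. [3] recently strengthened such estimates under an additional geometric condition, and they survey the related work. These results use the monotonicity of $G$. For a single level, Lipschitz continuity and $S_M\ne\emptyset$ are enough. Problem (1.1) can then be solved to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations in every dimension [7], and also in time polynomial in $n$ and $\log(1/\varepsilon)$ [1].

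One might expect a strongly monotone upper level to cost only an extra factor depending on its condition number $\kappa$. Up to a logarithm, this is true for (1.4). It is false for (1.3), where $\kappa$ enters the *exponent*. Put

$$\beta=\arcsin\frac1\kappa,\qquad p=p(\kappa)=\frac\pi\beta .$$

For the class and the residuals defined below, Theorems 2.2 and 2.3 show that, up to logarithmic factors, (1.3) needs exactly $\varepsilon^{-p}$ evaluations and (1.4) needs exactly $\varepsilon^{-2}$. For example, $p(1)=2$, $p(\sqrt2)=4$, $p(2)=6$, and $p(\kappa)\sim\pi\kappa$ as $\kappa\to\infty$. No error bound is assumed.

In what follows $\kappa\ge1$ is fixed, and $c,C$ are positive constants that depend only on $\kappa$ and may change from line to line. The tolerance $\varepsilon>0$ is smaller than a constant depending only on $\kappa$, and $\Lambda=\log(1/\varepsilon)$. The metric projection onto $P$ is denoted by $\Pi_P$.

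**Definition 1.1** The class $\mathcal P_\kappa$ consists of all triples $(K,F,G)$, in all dimensions $n$, such that

(i) $K$ is a nonempty closed convex subset of the unit ball of $R^n$;

(ii) $G:K\to R^n$ is $1$-Lipschitz and $S_{HS}=S_M$;

(iii) $F:K\to R^n$ is bounded by $\kappa$ and, for all $x,y\in K$,

$$\langle F(x)-F(y),x-y\rangle\ge\|x-y\|^2,\qquad \|F(x)-F(y)\|\le\kappa\|x-y\|.\tag{1.5}$$

**Definition 1.2** For $x\in K$, the residuals of (1.1), (1.3) and (1.4) are

$$R_G(x)=\max_{y\in K}\langle G(x),x-y\rangle,\quad R_{HS}(x)=\max_{y\in S}\langle F(x),x-y\rangle,\quad R_M(x)=\max_{y\in S}\langle F(y),x-y\rangle .$$

A point $x\in K$ with $R_G(x)\le\varepsilon$ is an *$\varepsilon$-solution of Hartman–Stampacchia type* if $R_{HS}(x)\le\varepsilon$, and *of Minty type* if $R_M(x)\le\varepsilon$.

**Remark 1.1** The two notions differ only at the upper level, and $R_M\le R_{HS}$. Problems (1.3) and (1.4) have the same unique solution. By compactness, $\varepsilon$-solutions of either type of a fixed problem converge to it as $\varepsilon\to0$.

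**Definition 1.3** An algorithm is given $K,\kappa,\varepsilon$, evaluates $F$ and $G$ at adaptively chosen points of $K$, and returns a point of $K$. It may be randomized. Other computations, such as projections onto the intersection of $K$ with finitely many half-spaces, are not counted. We denote by $\mathcal N_{HS}(\kappa,\varepsilon)$ the least number of evaluations with which an algorithm can return, for every problem in $\mathcal P_\kappa$ and with probability at least $1/2$, an $\varepsilon$-solution of Hartman–Stampacchia type. The number $\mathcal N_M(\kappa,\varepsilon)$ is defined in the same way for the Minty type.

Two standard facts will be used. The half-space in the second comes from modified projection methods; see [17].

**Lemma 1.1** *Let $F$ satisfy (1.5) on a nonempty closed convex subset $P$ of a real Hilbert space. Then $F-I$ is monotone and $\sqrt{\kappa^2-1}$-Lipschitz. There is a unique $x(P)\in P$ with $\langle F(x(P)),y-x(P)\rangle\ge0$ for all $y\in P$. If $P$ lies in the unit ball, a point of $P$ within distance $\xi<1$ of $x(P)$ can be found with $C\log(2/\xi)$ evaluations of $F$.*

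*Proof* Expanding squares gives the first assertion. It also shows that $x\mapsto\Pi_P(x-\kappa^{-2}F(x))$ is a contraction with factor $\sqrt{1-\kappa^{-2}}$. Its fixed point is $x(P)$. □

**Lemma 1.2** *Let $(K,F,G)\in\mathcal P_\kappa$ and $x\in K$. Put*

$$z=z(x)=\Pi_K\big(x-\tfrac12G(x)\big),\qquad d(x)=\|x-z\|,\qquad g=2(x-z)-G(x)+G(z),$$

*and $H(x)=\{y:\langle g,y-z\rangle\le0\}$. Then*

$$R_G(z)\le6d(x),\qquad S\subseteq H(x),\qquad\operatorname{dist}(x,H(x))\ge d(x)/3 .$$

*Proof* The projection inequality reads $\langle g,y-z\rangle\le\langle G(z),y-z\rangle$ for $y\in K$. Together with $\|g\|\le3d(x)$, it gives the first claim. Together with $S=S_M$, it gives the second. The third follows from $\langle g,x-z\rangle\ge d(x)^2$. □

## 2 Main results

We first estimate how far $x(P)$ can move while $P$ shrinks. We then construct the hard problems, and finally determine the two complexities.

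In Lemma 2.1 and Theorem 2.1, $P_0\supseteq P_1\supseteq\dots\supseteq P_N$ are nonempty closed convex subsets of a real Hilbert space, $N\ge 1$, and $F$ satisfies (1.5) on $P_0$. We write

$$x_t=x(P_t),\qquad q(s,t)=\langle F(x_t),x_t-x_s\rangle .$$

For $s\le t$ we have $x_t\in P_s$, so that

$$\langle F(x_s),x_t-x_s\rangle\ge0,\qquad q(s,t)\ge\|x_t-x_s\|^2.\tag{2.1}$$

**Lemma 2.1** *For all $s,t\in\{0,\dots,N\}$, $|\langle F(x_s),x_t-x_s\rangle|\le12\kappa^3q(0,N)$.*

*Proof* Let $h_t=q(t,N)\ge\|x_t-x_N\|^2$. Then

$$\langle F(x_s),x_t-x_s\rangle=h_s-h_t+\langle F(x_s)-F(x_N),x_t-x_s\rangle.\tag{2.2}$$

Take $s=0$ and write $x_t-x_0=(x_t-x_N)+(x_N-x_0)$. By (2.1) and (1.5), $0\le h_0-h_t+\kappa\sqrt{h_0h_t}$, whence $h_t\le4\kappa^2h_0$. For arbitrary $s,t$, the right side of (2.2) is therefore at most $(1+2\kappa)4\kappa^2h_0$ in absolute value. □

**Theorem 2.1** *For such nested sets and such a mapping $F$,*

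$$\sum_{t=0}^{N-1}\|x_{t+1}-x_t\|^2\le\sum_{t=0}^{N-1}q(t,t+1)\le C\,N^{1-2/p}\log(e^2N)\,q(0,N).$$

*Proof* The first inequality is (2.1). For the second, put $L=\log(e^2N)$ and $\sigma=\frac2p(1-\frac1L)$, so that $1/p\le\sigma<1$. Write

$$(1-z)^\sigma=1-\sum_{j\ge1}c_jz^j .$$

Here $c_j>0$, $c_1=\sigma$ and $\sum_jc_j=1$.

Extend $X_t=x_t$ and $Y_t=F(x_t)$ to sequences of period $N+1$. Give the space of such sequences the inner product $(Y,X)=\sum_{t=0}^N\langle Y_t,X_t\rangle$, and consider the fractional difference operator

$$(DX)_t=\sum_{j\ge1}c_j(X_t-X_{t+j}).$$

Let $D_s$ and $D_a$ be its symmetric and antisymmetric parts. For any periodic sequences $V,W$,

$$E(V,W):=(V,D_sW)=\frac12\sum_{j\ge1}c_j\sum_{t=0}^N\langle V_t-V_{t+j},W_t-W_{t+j}\rangle.\tag{2.3}$$

The discrete Fourier transform turns $D$ into multiplication by $(1-z)^\sigma$, where $z^{N+1}=1$. Since $\operatorname{Re}(1-z)\ge0$,

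$$|\operatorname{Im}(1-z)^\sigma|\le\tan(\pi\sigma/2)\operatorname{Re}(1-z)^\sigma .$$

Parseval's identity and the Cauchy–Schwarz inequality give

$$|(V,D_aW)|\le\tan(\pi\sigma/2)\,E(V,V)^{1/2}E(W,W)^{1/2}.\tag{2.4}$$

Let $Z=Y-X$. Applying Lemma 1.1 to each term of (2.3), we get $E(Z,X)\ge0$ and $E(Z,Z)\le\cot^2\beta\;E(X,X)$. By (2.4),

$$(Y,DX)=E(X,X)+E(Z,X)+(Z,D_aX)\ge\big(1-\tan(\pi\sigma/2)\cot\beta\big)E(X,X).$$

Now $\pi\sigma/2=(1-1/L)\beta$. Hence $\tan(\pi\sigma/2)\cot\beta\le1-1/L$, by convexity of the tangent if $\kappa>1$ and trivially if $\kappa=1$. Keeping only $j=1$ in (2.3), we obtain

$$(Y,DX)\ge\frac{\sigma}{2L}\sum_{t=0}^{N-1}\|x_{t+1}-x_t\|^2.\tag{2.5}$$

On the other hand, $(Y,DX)=\sum_jc_j\sum_{t=0}^N\langle Y_t,X_t-X_{t+j}\rangle$. The terms with $t+j\le N$ are nonpositive by (2.1). For each $j$ there are $\min\{j,N+1\}$ other terms, and Lemma 2.1 bounds each of them. Since $\sum_{j>i}c_j$ is the coefficient of $z^i$ in $(1-z)^{\sigma-1}$,

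$$\sum_{j\ge1}c_j\min\{j,N+1\}=\sum_{i=0}^N\sum_{j>i}c_j=\prod_{l=1}^N\Big(1+\frac{1-\sigma}l\Big)\le(eN)^{1-\sigma}\le e^2N^{1-2/p}.$$

Keep the nonpositive terms with $j=1$ and drop the other nonpositive terms. Together with (2.5), this gives

$$\sigma\sum_{t=0}^{N-1}\Big(\langle F(x_t),x_{t+1}-x_t\rangle+\frac1{2L}\|x_{t+1}-x_t\|^2\Big)\le12e^2\kappa^3N^{1-2/p}q(0,N).$$

Finally, $q(t,t+1)\le\langle F(x_t),x_{t+1}-x_t\rangle+\kappa\|x_{t+1}-x_t\|^2$, and both summands are nonnegative. Multiplying by $2\kappa L/\sigma$ proves the theorem. □

**Remark 2.1** The closest earlier estimate that we know is due to Feischl [9]. For linear problems that are uniformly inf-sup stable on nested subspaces, he obtained growth $N^{1-\delta}$ for some $\delta>0$ by means of triangular factorizations. Theorem 2.1 requires strong monotonicity, but it allows nonlinear mappings and convex sets, and its exponent is optimal (Theorem 3.3). The idea of testing a monotone nonlinearity against a convolution such as $D$ goes back to Zames and Falb [18].

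We turn to the hard problems. Hiding a chain in a random frame is a standard device [5,14]. Here the lower level will enforce only those equations whose directions are already visible in the query point.

Identify $R^{2\nu}$ with $\mathbb C^\nu$, so that $\langle x,y\rangle=\operatorname{Re}x^*y$, and let $K$ be the unit ball. Fix an even number $N=2m_0$, a number $0<\rho\le1/4$, and a Hermitian positive definite $N\times N$ matrix $\Gamma$ such that

$$\|\lambda\|^2\le\lambda^*\Gamma\lambda\le\kappa^2\|\lambda\|^2\quad\text{for all real vectors }\lambda.\tag{2.6}$$

Put

$$\ell=\lceil\log_2(1/\varepsilon)\rceil,\quad\eta=9\kappa^2\ell\varepsilon,\quad b=\frac\rho{\sqrt N},\quad\eta'=\frac b{16N^2},\quad\nu=N+\Big\lceil\frac{8N^3}{\eta^2}\Big\rceil .$$

Since $\varepsilon$ is small, $\eta\le1/\kappa$.

Let $e_1,\dots,e_N$ be a uniformly random complex orthonormal system in $\mathbb C^\nu$. Let $b_1,\dots,b_N$ be uniform on $[b,2b]$, independent of each other and of the system. Write $\Gamma=T^*T$ with $T$ upper triangular, and define

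$$u_t=\sum_{s\le t}T_{st}e_s,\qquad U\lambda=\sum_t\lambda_tu_t\quad(\lambda\in R^N),\qquad r_t(x)=\langle u_t,x\rangle-b_t .$$

Then $u_s^*u_t=\Gamma_{st}$ and $\|\lambda\|\le\|U\lambda\|\le\kappa\|\lambda\|$. The system $r(y)=0$ has a unique solution $y_0=U\lambda^0$ in the range of $U$. Since $\|y_0\|^2=\sum_t\lambda^0_tb_t$, we have

$$\|y_0\|\le\Big(\sum_tb_t^2\Big)^{1/2}\le2\rho.\tag{2.7}$$

With $a_+=\max\{a,0\}$, let

$$\tau_t(x)=\Big(\sum_{s=t}^N\big(|e_s^*x|-\eta/\sqrt N\big)_+^2\Big)^{1/2}.$$

Define weights in $[0,1]$ by $\chi_t=1$ for $t\le m_0+1$ and

$$\chi_t(x)=\min\Big\{1,\ \max\big\{\tau_{t-1}(x)/\eta,\ \eta'-|r_{t-1}(x)|\big\}\Big\}\quad\text{for }t>m_0+1 .$$

Finally, let $B$ be the ball of radius $\eta$ about $0$ in $R^N$, and put

$$\omega(x)=\big(\chi_t(x)^\ell\,r_t(x)\big)_{t=1}^N,\qquad G(x)=\frac{U\,\Pi_B(\omega(x))}{4\kappa^2\ell}.\tag{2.8}$$

**Lemma 2.2** *The mapping (2.8) is $1$-Lipschitz on $K$, and $S_{HS}=S_M=\{y\in K:r(y)=0\}$. If $R_G(x)\le\varepsilon$, then $\|\omega(x)\|\le\eta$.*

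*Proof* The mapping $r$ is $\kappa$-Lipschitz and bounded by $2\kappa$ on $K$, and each $\chi_t$ is $1/\eta$-Lipschitz. For $\chi\in[0,1]$ we have $\chi^{\ell-1}\le2\chi^\ell+2^{1-\ell}$. Also $2^{1-\ell}\cdot2\kappa\le\eta$. Along a segment traversed with unit speed it follows that, almost everywhere,

$$\|\omega'\|\le\kappa+\frac\ell\eta\big(2\|\omega\|+\eta\big).$$

The local Lipschitz constant of $\Pi_B$ at $\omega$ is at most $\min\{1,\eta/\|\omega\|\}$. So $\Pi_B\circ\omega$ has Lipschitz constant at most $\kappa+3\ell\le4\kappa\ell$, and $G$ is $1$-Lipschitz.

Let $A=\{y\in K:r(y)=0\}$, which contains $y_0$. For $y\in A$ and $x\in K$, the number $\langle G(x),x-y\rangle$ is a positive multiple of $\sum_t\chi_t(x)^\ell r_t(x)^2$. Hence $A\subseteq S_M$. If $x\notin A$, the first index $t$ with $r_t(x)\ne0$ has $\chi_t(x)>0$, so the sum is positive and $x\notin S_{HS}$. Thus $S_{HS}\subseteq A\subseteq S_M\subseteq S_{HS}$.

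By $y_0\in S_M$ and (2.7),

$$R_G(x)=\|G(x)\|+\langle G(x),x\rangle\ge\|G(x)\|+\langle G(x),y_0\rangle\ge\frac{\|G(x)\|}2\ge\frac{\min\{\eta,\|\omega(x)\|\}}{8\kappa^2\ell}.$$

As $\eta>8\kappa^2\ell\varepsilon$, the last assertion follows. □

**Lemma 2.3** *Let $F$ be fixed, and let an algorithm evaluate the random mapping (2.8) fewer than $m_0$ times. With probability at least $3/4$, its output $x$ has the following property: if $R_G(x)\le\varepsilon$, then there is $m\in\{m_0,\dots,N-1\}$ with*

$$\sum_{t\le m+1}r_t(x)^2\le\eta^2,\qquad\sum_{t>m}|e_t^*x|^2\le4\eta^2.\tag{2.9}$$

*Proof* For $j>m_0$, define $G^{(j)}$ like $G$, with the same parameters, but omit all indices larger than $j$ in $\tau_t$ and $\omega$. It depends only on $(e_s,b_s)_{s\le j}$. Suppose that

$$|e_s^*x|\le\eta/\sqrt N\quad\text{and}\quad|r_s(x)|\ge\eta'\qquad\text{for all }s\ge j.\tag{2.10}$$

Then $\chi_t(x)=0$ for $t>j$, and the omitted terms of $\tau_t(x)$ vanish. Hence $G(x)=G^{(j)}(x)$.

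We may assume that the algorithm evaluates $G$ at $x^1,\dots,x^{m_0-1}$ and returns $x^{m_0}$. Consider the simulated run in which the $i$th query is answered by $G^{(m_0+i)}$. Put $j=m_0+i$. In this run, $x^i$ is a function of the random seed and of $(e_s,b_s)_{s<j}$.

Conditionally on these data, each $e_s$ with $s\ge j$ is uniform on the unit sphere of a complex space of dimension at least $\nu-N$. So $|e_s^*x^i|^2$ has mean at most $1/(\nu-N)$. Moreover, $b_s$ is independent of $\langle u_s,x^i\rangle$. By Markov's inequality and a union bound, the probability that (2.10) fails for some pair $(x^i,m_0+i)$ is at most

$$N^2\Big(\frac N{\eta^2(\nu-N)}+\frac{2\eta'}b\Big)\le\frac14 .$$

Outside this event the true and simulated runs agree, by induction on $i$, and the output $x$ satisfies $\tau_N(x)=0$.

Let $m\ge m_0$ be the least index with $\tau_{m+1}(x)\le\eta$. The triangle inequality gives the second part of (2.9). By minimality of $m$, $\chi_t(x)=1$ for $t\le m+1$. So the first part follows from Lemma 2.2. □

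The matrix $\Gamma$ will be built from the Cauchy–Toeplitz matrix $(1/(t-s+a))$, the classical example of a Toeplitz matrix whose symbol has a jump [4]. Put $\alpha=\pi/2-\beta$, so that $\cos\alpha=1/\kappa$.

**Lemma 2.4** *Let $\kappa>1$ and $0<\pi a<\alpha$.*

(i) *For every $N$ there is a Hermitian matrix $\Gamma$ that satisfies (2.6), has all eigenvalues at least $\alpha-\pi a$, and obeys*

$$\operatorname{Re}\big(e^{-i\alpha}\Gamma_{st}\big)=\frac{\sin\pi a}{\pi(t-s+a)} .$$

(ii) *For every $m\ge0$ there are positive numbers $\zeta_1,\dots,\zeta_{m+1}$ with sum $1$ such that*

$$\sum_{s=1}^{m+1}\frac{\zeta_s}{t-s+a}=0\quad(1\le t\le m),\qquad\|\zeta\|\le C(m+1)^{-a},$$

*where $C$ does not depend on $a$.*

*Proof* (i) For $0<\varphi<2\pi$ let $\theta=a(\varphi-\pi)$, and put

$$w(\varphi)=\frac{\cos\theta}{\cos\alpha}-\frac{\sin\theta}{\sin\alpha}=\frac{2\sin(\alpha-\theta)}{\sin2\alpha},\qquad\Gamma_{st}=\frac1{2\pi}\int_0^{2\pi}e^{i(t-s)\varphi}w(\varphi)\,d\varphi .$$

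For complex $\lambda$,

$$\lambda^*\Gamma\lambda=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_t\lambda_te^{it\varphi}\Big|^2w(\varphi)\,d\varphi .$$

As $|\theta|\le\pi a<\alpha<\pi/2$, we have $w\ge2\sin(\alpha-\pi a)\ge\alpha-\pi a$. This gives the eigenvalue bound.

The reflection $\varphi\mapsto2\pi-\varphi$ changes the sign of $\theta$. For real $\lambda$ it leaves the squared modulus unchanged, so $w$ may be replaced by $\cos\theta/\cos\alpha\in[1,\kappa]$. This proves (2.6).

Finally, $\frac12\big(e^{-i\alpha}w(\varphi)+e^{i\alpha}w(2\pi-\varphi)\big)=e^{i\theta}$, and therefore

$$\operatorname{Re}\big(e^{-i\alpha}\Gamma_{st}\big)=\frac1{2\pi}\int_0^{2\pi}e^{i(t-s)\varphi}e^{ia(\varphi-\pi)}\,d\varphi=\frac{\sin\pi a}{\pi(t-s+a)}.$$

(ii) Define $\zeta$ by the partial fraction expansion

$$\frac{\prod_{t=1}^m(z-t-a)}{\prod_{s=1}^{m+1}(z-s)}=\sum_{s=1}^{m+1}\frac{\zeta_s}{z-s}.$$

The behaviour at infinity gives $\sum_s\zeta_s=1$, and $z=t+a$ gives the stated equations. Computing the residues,

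$$0<\zeta_s=\prod_{j=1}^{s-1}\Big(1-\frac aj\Big)\prod_{j=1}^{m+1-s}\Big(1-\frac{1-a}j\Big)\le s^{-a}(m+2-s)^{a-1}.$$

Since $a<1/2$, the right side is at most $\big(\frac{m+2}2\big)^{-a}\min\{s,m+2-s\}^{a-1}$. Since $2-2a\ge1+2/p$, we have $\sum_{j\ge1}j^{2a-2}\le1+p/2$. The bound on $\|\zeta\|$ follows. □

With this choice of $\Gamma$, and with $\zeta$ extended by zeros, Lemma 2.4 gives for $m<N$

$$\langle U\zeta,\,e^{-i\alpha}U\lambda\rangle=0\quad\text{for every }\lambda\in R^N\text{ supported in }\{1,\dots,m\}.\tag{2.11}$$

**Theorem 2.2** *For every $\kappa\ge1$ and all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^{-p}\Lambda^{-2p}\le\mathcal N_{HS}(\kappa,\varepsilon)\le C\,\varepsilon^{-p}\Lambda^{1+p/2},\qquad p=\frac\pi{\arcsin(1/\kappa)} .$$

*The upper bound is attained by a deterministic algorithm. The lower bound holds even if $K$ is a ball of dimension at most $\varepsilon^{-C}$ and $F$ is a known linear mapping.*

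*Proof* *Upper bound.* Let $\delta=\varepsilon/(28\kappa)$ and $P_0=K$. At step $t$, use Lemma 1.1 to find $\tilde x_t\in P_t$ within distance $\delta/6$ of $x_t=x(P_t)$. If $d(\tilde x_t)\le\delta$, return $z=z(\tilde x_t)$. Otherwise put $P_{t+1}=P_t\cap H(\tilde x_t)$.

By Lemma 1.2, every $P_t$ contains $S$, so $R_{HS}(x_t)\le0$. The function $R_{HS}$ is $3\kappa$-Lipschitz on $K$. The output therefore satisfies $R_{HS}(z)\le6\kappa\delta\le\varepsilon$ and $R_G(z)\le6\delta\le\varepsilon$.

Each step that does not stop has $\|x_{t+1}-x_t\|\ge\delta/3-\delta/6$. After $N$ such steps, Theorem 2.1 and $q(0,N)\le2\kappa$ give

$$N\delta^2\le CN^{1-2/p}\log(e^2N).$$

Hence $N\le C\varepsilon^{-p}\Lambda^{p/2}$. Each step uses two evaluations of $G$ and at most $C\Lambda$ evaluations of $F$.

*Lower bound for the lower level alone.* Take $\Gamma=I$, $u_t=e_t$, $\rho=1/4$ and $F(x)=x$. Then (2.9) implies $b\le b_{m+1}\le3\eta$, which is impossible if $12\eta\sqrt N<1$. Choose the largest even $N$ with this property. By Lemma 2.3, an algorithm with fewer than $N/2$ evaluations achieves $R_G(x)\le\varepsilon$ with probability at most $1/4$ on the random problem, and hence on some fixed problem. Thus

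$$\mathcal N_{HS}(\kappa,\varepsilon)\ge\mathcal N_M(\kappa,\varepsilon)\ge c\,\varepsilon^{-2}\Lambda^{-2}.\tag{2.12}$$

This settles the case $\kappa=1$.

*Lower bound for $\kappa>1$.* Take

$$F(x)=\kappa e^{i\alpha}x,\qquad\gamma=\Lambda^{-1/2},\qquad\pi a=\alpha-\gamma^2,\qquad\rho=\frac\gamma{40\kappa^2},$$

and let $\Gamma$ be given by Lemma 2.4. For small $\varepsilon$ we have $a>0$, $\gamma\le1$ and $\varepsilon\le\rho^2$. Since $\langle F(x),x\rangle=\|x\|^2$, Lemma 2.2 shows that $(K,F,G)\in\mathcal P_\kappa$.

Let $N\le\varepsilon^{-p}$. Suppose that some $x\in K$ satisfies $R_{HS}(x)\le\varepsilon$ and (2.9), with $N/2\le m<N$. We show that $N$ must be large.

Testing $R_{HS}(x)\le\varepsilon$ at $y_0$ gives $\|x\|^2\le2\kappa\rho\|x\|+\varepsilon$. Consequently

$$\|x\|\le3\kappa\rho\le\tfrac14,\qquad\|r(x)\|\le\kappa\|x\|+2\rho\le5\kappa^2\rho=\gamma/8 .$$

Decompose

$$e^{i\alpha}x=U\lambda+v,$$

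where $\lambda\in R^N$ and $\langle v,u_t\rangle=0$ for all $t$. Then $\|\lambda\|\le1/4$. Write $\lambda=\lambda'+\lambda''$, with $\lambda'$ supported in $\{1,\dots,m\}$ and $\lambda''$ in $\{m+1,\dots,N\}$. We bound $\lambda''$ and $v$ in terms of each other.

The complex spans of $u_1,\dots,u_m$ and of $e_1,\dots,e_m$ are equal. By the eigenvalue bound in Lemma 2.4, the distance from $U\lambda$ to this span is at least $\gamma\|\lambda''\|$. The same distance equals $(\sum_{t>m}|e_t^*U\lambda|^2)^{1/2}$. So (2.9) gives

$$\gamma\|\lambda''\|\le2\eta+\|v\|.\tag{2.13}$$

If $v\ne0$, the point $y=y_0-v/(2\|v\|)$ belongs to $S$. Using $\langle v,y_0\rangle=0$, (2.9) and (2.13), we obtain

$$\varepsilon\ge\langle U\lambda+v,x-y\rangle=\langle\lambda',r(x)\rangle+\langle\lambda'',r(x)\rangle+\langle v,x\rangle+\frac{\|v\|}2\ge-\frac\eta4-\frac{2\eta+\|v\|}8+\frac{\|v\|}4 .$$

As $\varepsilon\le\eta$, in all cases $\|v\|\le12\eta$ and $\|\lambda''\|\le14\eta/\gamma$. Therefore

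$$x=e^{-i\alpha}U\lambda'+x',\qquad\|x'\|\le26\kappa\eta/\gamma .$$

Take $\zeta$ from Lemma 2.4. By (2.11) and (2.9),

$$\frac\rho{\sqrt N}\le\sum_{s\le m+1}\zeta_sb_s=\langle U\zeta,x'\rangle-\sum_{s\le m+1}\zeta_sr_s(x)\le\frac{27\kappa^2\eta}\gamma\|\zeta\|\le\frac{C\eta}\gamma N^{-a}.$$

In other words, $1\le C\varepsilon\Lambda^2N^{1/2-a}$. Here $\frac12-a=\frac1p+\frac1{\pi\Lambda}$, and $N^{1/(\pi\Lambda)}\le e^{p/\pi}$ because $N\le\varepsilon^{-p}$. Hence

$$N\ge c_0\,\varepsilon^{-p}\Lambda^{-2p}$$

for some $c_0\in(0,1)$ depending only on $\kappa$.

Now let $N$ be the largest even integer strictly below this bound. Then no such $x$ exists. By Lemma 2.3, an algorithm with fewer than $N/2$ evaluations of $G$ succeeds with probability at most $1/4$ on the random problem, and hence on some fixed problem. The dimension $2\nu$ is at most $\varepsilon^{-C}$. □

For the Minty type, a candidate can be rejected only by a nearby point. The next proof uses this to turn the sublinear estimate of Theorem 2.1 into geometric progress.

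**Theorem 2.3** *For every $\kappa\ge1$ and all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^{-2}\Lambda^{-2}\le\mathcal N_M(\kappa,\varepsilon)\le C\,\varepsilon^{-2}\Lambda .$$

*The upper bound is attained by a deterministic algorithm.*

*Proof* The lower bound is (2.12). For a closed convex set $P$ with $S\subseteq P\subseteq K$, let

$$\psi_P(x)=\max_{y\in P}\big\{\langle F(x),x-y\rangle-\|x-y\|^2\big\}.$$

This function is $7\kappa$-Lipschitz on $K$ and can be computed from $F(x)$. By (1.5), $R_M\le\psi_P$.

*The algorithm.* Let $\delta=\varepsilon/(28\kappa)$ and $P_0=K$. Phase $j=0,1,\dots$ consists of three steps.

1. Find $\tilde x_j\in P_j$ within distance $\delta/\kappa$ of $x_j=x(P_j)$. Put $a_j=\tilde x_j-F(\tilde x_j)$ and $P=P_j$.
2. Compute $v=\Pi_P(a_j)$. If $d(v)>\delta$, replace $P$ by $P\cap H(v)$ and repeat this step. Otherwise put $P_{j+1}=P$ and $z_j=z(v)$.
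3. If $\psi_{P_{j+1}}(z_i)\le\varepsilon$ for some $i\le j$, return $z_i$.

All these sets contain $S$, and $R_G(z_i)\le6\delta$. So any output is an $\varepsilon$-solution of Minty type.

By Lemma 1.2 and the projection inequality, each repetition of step 2 increases $\|a_j-v\|^2$ by at least $\delta^2/9$. Since $\|a_j-v\|\le\kappa+2$, a phase uses at most $C\varepsilon^{-2}$ evaluations. It remains to show that there are at most $C\Lambda$ phases.

*Consequences of a failed test.* Suppose that $J$ phases have been completed without stopping. Fix $j<J$, and put

$$v_j=\Pi_{P_{j+1}}(x_j-F(x_j)),\qquad\Delta=\|x_{j+1}-x_j\|,\qquad\vartheta=2\kappa^2\Delta .$$

Since $x_{j+1}=\Pi_{P_{j+1}}(x_{j+1}-F(x_{j+1}))$, Lemma 1.1 gives $\|v_j-x_{j+1}\|\le\kappa\Delta$. So $\|v_j-x_j\|\le2\kappa\Delta$, and by the same lemma $F(v_j)$ is within distance $\vartheta$ of $F(x_j)+v_j-x_j$. The projection inequality for $v_j$ now yields

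$$\langle F(v_j),v_j-y\rangle\le\vartheta\|v_j-y\|,\quad\forall y\in P_{j+1}.\tag{2.14}$$

We have $\|z_j-v_j\|\le2\delta$ and $\psi_{P_J}(z_j)>\varepsilon$. Hence there is $\bar y\in P_J$ with

$$\langle F(v_j),v_j-\bar y\rangle>\|v_j-\bar y\|^2+\varepsilon/2 .$$

By (2.14), $\|v_j-\bar y\|\le\vartheta$ and $\varepsilon\le\vartheta^2$. Since $x_J=x(P_J)$ and $\langle F(v_j),\bar y-v_j\rangle<0$,

$$\langle F(x_J),x_J-v_j\rangle\le\langle F(x_J),\bar y-v_j\rangle\le\kappa\vartheta\|x_J-v_j\|.\tag{2.15}$$

Add (2.14) with $y=x_J$ and use strong monotonicity. This gives $\|x_J-v_j\|\le(\kappa+1)\vartheta$. Thus $x_j$, $x_{j+1}$, $v_j$ and $x_J$ lie within distance $C\Delta$ of one another.

Now write

$$h_j:=q(j,J)=\langle F(x_J),x_J-v_j\rangle+\langle F(x_J),v_j-x_{j+1}\rangle+\langle F(x_J),x_{j+1}-x_j\rangle .$$

The first term is at most $C\Delta^2$ by (2.15). So is the second, on replacing $F(x_J)$ by $F(v_j)$ and using (2.14). The third is at most $q(j,j+1)+C\Delta^2$. Since $\Delta^2\le q(j,j+1)$, we have shown that

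$$h_j\le Cq(j,j+1),\qquad\varepsilon\le Cq(j,j+1)\qquad(j<J).\tag{2.16}$$

*Counting the phases.* Lemma 2.1, applied to $P_j,\dots,P_J$, gives $q(j,k)\le Ch_j$ for $j\le k\le J$. In particular, $h_j\ge c\varepsilon$ for $j<J$. If $j+N\le J$, then (2.16) and Theorem 2.1 give

$$\sum_{i=j}^{j+N-1}h_i\le CN^{1-2/p}\log(e^2N)\,h_j .$$

Fix $N$, depending only on $\kappa$, such that the right side is at most $Nh_j/2$. Whenever $j+N\le J$, some $i$ with $j<i<j+N$ then has $h_i\le h_j/2$. Since $h_0\le2\kappa$ and $h_i\ge c\varepsilon$ for $i<J$, at most $C\Lambda$ successive halvings are possible. Hence $J\le C\Lambda$. □

**Remark 2.2** The theorems determine the exponent of $1/\varepsilon$ for fixed $\kappa$. We do not claim that the constants are polynomial in $\kappa$. The mappings (2.8) are pseudomonotone with respect to their solution sets, but need not be pseudomonotone on $K$. The lower bounds are therefore not asserted for that smaller class.

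**Corollary 2.1** *Replace (iii) of Definition 1.1 by the assumption that $F$ is linear, monotone and $1$-Lipschitz. Then no algorithm finds $\varepsilon$-solutions of Hartman–Stampacchia type, with probability at least $1/2$, using a number of evaluations that is polynomial in $1/\varepsilon$ and independent of the dimension.*

*Proof* For the hard problems $(K,F,G)$ of Theorem 2.2, the mapping $F/\kappa$ satisfies the new assumption. An $(\varepsilon/\kappa)$-solution for $(K,F/\kappa,G)$ is an $\varepsilon$-solution for $(K,F,G)$. Finally, $p(\kappa)\to\infty$ as $\kappa\to\infty$. □

## 3 Applications

We consider strongly monotone versions of the two problems in [6, Sect. 3], and then Galerkin approximation.

**(I) Bilevel pseudomonotone variational inequalities.** These problems were studied algorithmically in [2], and their solvability was studied in [6].

**Theorem 3.1** *Let $K$ and $F$ satisfy (i) and (iii) of Definition 1.1, and let $G$ be $1$-Lipschitz and pseudomonotone on $K$. Then an $\varepsilon$-solution of Minty type can be found deterministically with at most $C\varepsilon^{-2}\Lambda$ evaluations, in every dimension.*

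*Proof* Pseudomonotonicity gives $S_{HS}\subseteq S_M$, so Theorem 2.3 applies. □

**(II) Minimization with a variational inequality constraint.** When $F$ is a gradient, the exponent $p$ is replaced by $2$. The large exponent in Theorem 2.2 is thus caused by the rotational part of the upper level.

**Theorem 3.2** *Let $(K,F,G)\in\mathcal P_\kappa$, where $F=\nabla f$ for a function $f$ differentiable near $K$. The algorithm of Theorem 2.2 stops after at most $C\varepsilon^{-2}\Lambda$ evaluations. Its output $z$ is an $\varepsilon$-solution of Hartman–Stampacchia type, and $f(z)\le\min_Sf+\varepsilon$.*

*Proof* Strong convexity and (2.1) give $f(x_{t+1})-f(x_t)\ge\frac12\|x_{t+1}-x_t\|^2\ge\delta^2/72$. The oscillation of $f$ on $K$ is at most $2\kappa$, so there are at most $C\varepsilon^{-2}$ steps. By convexity, $f(z)-\min_Sf\le R_{HS}(z)\le\varepsilon$. □

**(III) Quasi-orthogonality of Galerkin approximations.** For symmetric coercive linear problems, the increments of nested Galerkin solutions are orthogonal in the energy inner product. Sublinear bounds on the sum of their squares replace this fact in the analysis of adaptive methods for other problems [9].

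**Theorem 3.3** *Let $F$ satisfy (1.5) on a real Hilbert space, let $V_0\subseteq\dots\subseteq V_N$ be closed subspaces, and let $w_t\in V_t$ satisfy $\langle F(w_t),v\rangle=0$ for all $v\in V_t$. Then*

$$\sum_{t=0}^{N-1}\|w_{t+1}-w_t\|^2\le C\,N^{1-2/p}\log(e^2N)\,\|w_N-w_0\|^2 .$$

*For every $\kappa>1$ and $N\ge1$ there is a finite-dimensional example, with $F$ affine and $w_N\ne w_0$, in which the sum is at least $cN^{1-2/p}\|w_N-w_0\|^2$.*

*Proof* Apply Theorem 2.1 with $P_t=V_{N-t}$. Since $F(w_N)$ is orthogonal to $w_0-w_N$,

$$q(0,N)=\langle F(w_0)-F(w_N),w_0-w_N\rangle\le\kappa\|w_N-w_0\|^2 .$$

This proves the estimate.

For the example, take $F(x)=\kappa e^{i\alpha}x$ on $\mathbb C^N$, and vectors $u_t$ with the Gram matrix of Lemma 2.4. Put

$$P_m=\{x:\langle u_t,x\rangle=1\text{ for }t\le m\},\qquad x_m=x(P_m).$$

Then $x_0=0$. The vector $F(x_m)$ lies in the real span of $u_1,\dots,u_m$, so $x_m=e^{-i\alpha}U\lambda$ with $\lambda$ supported in $\{1,\dots,m\}$. For $m<N$, (2.11) gives $\langle U\zeta,x_m\rangle=0$, whereas $\langle U\zeta,x_{m+1}\rangle=\sum_s\zeta_s=1$. Hence $\|x_{m+1}-x_m\|\ge c(m+1)^a$.

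As in (2.7), $P_N$ contains a point $y_0$ of norm at most $\sqrt N$. From $\|x_N\|^2=\langle F(x_N),y_0\rangle$ we get $\|x_N\|\le\kappa\sqrt N$. Therefore

$$\sum_{m=0}^{N-1}\|x_{m+1}-x_m\|^2\ge cN^{1+2a}\ge cN^{2a}\|x_N-x_0\|^2,$$

with constants independent of $a$. Choose $a$ so close to $\alpha/\pi=\frac12-\frac1p$ that $N^{2a}\ge\frac12N^{1-2/p}$. Moving the origin to $x_N$ and reversing the order of the sets gives the required subspaces. □
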